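# Divergence of the Bayesian tensor estimator without rejection: a transition at one sixth of the entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the out-of-sample accuracy of the Bayesian low-rank tensor estimator with Gaussian priors on the factors. Its known near optimal rate is proved after posterior samples with large entries have been rejected. We ask whether this step is needed, and what it costs. It is shown that the step cannot be omitted, even for tensor completion with uniform sampling and a correctly specified model. For an explicit $M\times M\times M$ tensor of rank three with entries in $\{0,1\}$, the posterior mean predicts a missing zero entry to be of order $M^{3/2}$ when a fixed fraction below $1/6$ of the entries is observed, and it is inconsistent. Above $1/6$ the prediction is of order $M$. In both cases a posterior sample is accepted with probability at most $(C/M)^{M/2}$. For every order $K\ge4$, the worst-case risk is exactly of order $(\log M)^K$ over a polynomial range of sample sizes. Clipping the samples restores the near optimal rate.

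## 1 Introduction

A standard Bayesian approach to tensor data puts Gaussian priors on the factors of a CP-decomposition and averages over the posterior (Xiong et al., 2010; Rai et al., 2014). Suzuki (2014) analyzed this method with an exponentially decaying prior on the rank. For a tensor with side length $M$, bounded rank and bounded factors, he proved that the in-sample error from $n$ observations is $M/n$ up to logarithmic factors. No strong convexity or incoherence is assumed.

His out-of-sample bounds concern a modified estimator, which discards every posterior sample whose infinity norm or max-norm exceeds a threshold. The modification allows Bernstein's inequality to be applied, and one might take it for a convenience of the proof. The prior has light tails and the truth is bounded. Under uniform sampling, one would expect large samples to be rare and harmless.

In this paper we ask whether that expectation is right. *How often is a posterior sample rejected, and what happens if none is?* Our answers hold for uniform sampling and for all fixed values of the hyperparameters.

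- For third order tensors, the unmodified estimator can be inconsistent when a **constant fraction of all entries** is observed. In our example the error changes from order $1$ to order $1/M$ as the fraction crosses $1/6$. With rejection it is about $1/M^2$ on both sides.
- In the same example, the rejection sampler needs at least $(cM)^{M/2}$ exact posterior draws, on average, to accept one.
- For order $K\ge4$ and $M^{1+\eta}\le n\le M^{5/2}$, the worst-case risk of the unmodified estimator diverges, and we determine its exact order.

The cause is an interaction between rank selection and missing data. A huge value at an unobserved position can lower the rank of a tensor, and the marginal likelihood then rewards that value. To our knowledge, these are the first inconsistency results for this tensor estimator.

## 2 Problem settings

Let $A^*\in\mathbb R^{M\times\dots\times M}$ have order $K\ge3$. We observe $D_n=\{(X_i,Y_i)\}_{i=1}^n$ with
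$$Y_i=A^*(X_i)+\epsilon_i .$$
The positions $X_i$ follow the uniform distribution $P$ on $[M]^K$, the noise is $\epsilon_i\sim N(0,\sigma^2)$, and all these variables are independent. The in-sample and out-of-sample norms are
$$\|B\|_n^2=\frac1n\sum_{i=1}^nB(X_i)^2,\qquad \|B\|^2=\frac1{M^K}\sum_{x\in[M]^K}B(x)^2 .$$
For matrices $U^{(k)}\in\mathbb R^{d\times M}$, we write $[[U^{(1)},\dots,U^{(K)}]]$ for the tensor with entries $\sum_{r=1}^d\prod_kU^{(k)}_{r,j_k}$. Let $\mathcal A_K$ be the class of tensors that have such a representation with $d=K$ and all factor entries in $[-1,1]$.

**Example 1.** Let $K=3$. Let $W(j_1,j_2,j_3)$ be $1$ if exactly one index equals $1$, and $0$ otherwise. With $\mathbf e=(1,0,\dots,0)$ and $\mathbf f=(0,1,\dots,1)$,
$$W=\mathbf e\otimes\mathbf f\otimes\mathbf f+\mathbf f\otimes\mathbf e\otimes\mathbf f+\mathbf f\otimes\mathbf f\otimes\mathbf e\in\mathcal A_3 .$$
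This is the classical tensor of rank three and border rank two (de Silva and Lim, 2008). Any positive value at position $(1,1,1)$ lowers its rank:
$$W+a^3\,\mathbf e^{\otimes3}=\tfrac12(a\mathbf e+a^{-1/2}\mathbf f)^{\otimes3}+\tfrac12(a\mathbf e-a^{-1/2}\mathbf f)^{\otimes3},\qquad a>0. \tag{1}$$

## 3 Bayesian tensor estimator

We use the prior $\Pi$ of Suzuki (2014). The number of components has probabilities $\pi(d)\propto\xi^{dKM}$ for $1\le d\le d_{\max}$, where $0<\xi<1$ and $d_{\max}\ge K$. Given $d$, the factor entries are independent $N(0,\sigma_{\rm p}^2/d)$ variables, and $A=[[U^{(1)},\dots,U^{(K)}]]$. The posterior $\Pi(\cdot\,|D_n)$ is formed with the true likelihood, and the estimator is
$$\hat A=\int A\,\mathrm d\Pi(A|D_n).$$
The rejection scheme conditions the posterior on $\|A\|_\infty\le R$. Its acceptance probability is therefore $\Pi(\|A\|_\infty\le R\,|D_n)$. A bound on the max-norm implies a bound on the infinity norm, so our results on acceptance apply to both of Suzuki's schemes.

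Throughout, $M$ is sufficiently large and $M^{1+\eta}\le n=O(M^3)$ for a fixed $\eta>0$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $K,\sigma,\sigma_{\rm p},\xi,\eta,R$ and the sampling ratio $\rho$ below. They do not depend on $M$ or $d_{\max}$.

## 4 Convergence rate analysis

### 4.1 A constant fraction of the entries is observed

If $n=\lceil\rho M^3\rceil$, the fraction of entries observed at least once tends to $q=1-e^{-\rho}$.

**Theorem 1.** *Let $A^*=W$ and $n=\lceil\rho M^3\rceil$, with $\rho>0$ and $R\ge1$ fixed. Condition on the event that $(1,1,1)$ is not sampled, whose probability tends to $1-q$. Then the following hold with probability tending to one.*

1. *For every $q$,*
$$\Pi(d\ne2\,|D_n)\le(C/M)^{M/2},\qquad \Pi(\|A\|_\infty\le R\,|D_n)\le(C/M)^{M/2}.$$
2. *If $q<1/6$, then $\hat A(1,1,1)\asymp M^{3/2}$ and $\|\hat A-W\|^2\asymp1$.*
3. *If $q>1/6$, then $\hat A(1,1,1)\asymp M$ and $\|\hat A-W\|^2\asymp1/M$.*

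*The estimates in 2 and 3 also hold for a posterior sample, with posterior probability at least $1-e^{-M}$.*

The proof is given in Appendix B. Thus $\mathrm E\|\hat A-W\|^2$ stays away from zero when, say, ten percent of the entries are seen, although the model has only $O(M)$ parameters. Since $\|W\|^2\sim3/M$, the relative error does not vanish above the transition either.

The threshold has a simple explanation, which the proof makes rigorous. All tensors in (1) fit the data equally well. Write the missing entry as $My$. The volume of nearby factorizations is governed by the $(M/2)$-th power of Cayley's hyperdeterminant, which is linear in $y$. This contributes $y^{M/2}$. On the other hand, about $3qM$ entries are observed on the three fibers through $(1,1,1)$. For $y\ge1$, each of them narrows the admissible range of one parameter by a factor $y$. The resulting weight is $y^{M(1-6q)/2}$. If $q<1/6$, it pushes $y$ upward until the Gaussian tails stop it at $y\asymp\sqrt M$.

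### 4.2 Sparse observations and higher orders

Next, we consider smaller samples and the worst-case risk
$$\mathcal R_n=\sup_{A^*\in\mathcal A_K}\mathrm E\|\hat A-A^*\|^2 .$$

**Theorem 2.**

1. *If $K=3$ and $M^{1+\eta}\le n\le M^{3-\eta}$, then $\mathcal R_n\ge c\min\{1,M^{10}/n^4\}$.*
2. *If $K\ge4$ and $M^{1+\eta}\le n\le M^{5/2}$, then $\mathcal R_n\asymp(\log M)^K$.*

*For the tensors that give the lower bounds, $\Pi(\|A\|_\infty\le R\,|D_n)\le e^{-M}$ with probability at least $1/2$.*

The proof is given in Appendix C. For $K=3$, the estimator is inconsistent up to $n=M^{5/2}$, and it misses the rate $M/n$ by a power of $M$ in the whole stated range. For $K\ge4$, it is worse than the estimator that always returns zero, whose risk on $\mathcal A_K$ is bounded.

### 4.3 Clipping instead of rejection

The rejection step can therefore be neither omitted nor, in the worst case, carried out by repeated sampling. The classical truncation device of nonparametric regression (Györfi et al., 2002) avoids both problems. Let $[A]_R$ be the entrywise projection of $A$ onto $[-R,R]$.

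**Proposition 3.** *If $A^*\in\mathcal A_K$ and $\|A^*\|_\infty\le R$, then*
$$\mathrm E\int\|[A]_R-A^*\|^2\,\mathrm d\Pi(A|D_n)\le C\,\frac{M\log^2M}{n}.$$

The proof is given in Appendix D. By Jensen's inequality, the same bound holds for the average of the clipped samples. No sample is discarded.

## 5 Related works

The closest work is Suzuki (2014). He remarks that the posterior mean could have a large infinity norm and introduces rejection for that reason. He gives no example and no bound on the acceptance probability. Our results are compatible with his theorems.

For matrices, Mai and Alquier (2015) obtain a near optimal rate with bounded priors and leave the conjugate prior open. Alquier and Ridgway (2020) treat Gaussian factors through tempered posteriors and a Rényi divergence. That loss is insensitive to a few very large entries, so it does not detect the behavior found here.

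The algebra we use is classical. The relation between real rank two and the hyperdeterminant is studied by de Silva and Lim (2008) and Seigal and Sturmfels (2017), and rank-one completion by Kahle et al. (2017). It is also known that an exact low-rank fit can force a missing entry to diverge; see the $2\times2$ examples of Derksen (2014) and Razin and Cohen (2020). In Theorem 1 the fit forces no such thing, since (1) contains bounded rank-two tensors. The size of the entry is decided by posterior volume.

Such volumes are studied in singular learning theory for a fixed tensor size and $n\to\infty$ (Yoshida and Watanabe, 2023). We need them for growing size with missing entries, to within a factor $e^{O(M)}$. For this we combine Wishart moments with a trimming procedure modeled on the outlier removal of Dunagan and Vempala (2004).

## 6 Conclusion and discussions

The rejection step in the Bayesian tensor estimator can remove almost all of the posterior mass. Without it, the estimator can be inconsistent even when a constant fraction of the entries is observed. Clipping is a safe substitute.

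Our examples have bounded but coherent factors, as the existing theory permits. We make no claim about incoherent tensors or about matrices. The critical case $q=1/6$, the exact worst-case risk for $K=3$, and larger samples for $K\ge4$ remain open.

## Appendix A. Bounds on the posterior mass

A *configuration* is a tuple $(d,U^{(1)},\dots,U^{(K)})$. We write $u^{(k)}_j\in\mathbb R^d$ for the $j$-th column of $U^{(k)}$, $\circ$ for the entrywise product, and $\Sigma[w]=w^\top\Sigma w$. Put $N=n/M$ and
$$h=N\|A-A^*\|_n^2,\qquad Q=dM+d\sum_k\|U^{(k)}\|_F^2,\qquad H=1+h+Q/M\ge2 .$$
By the triangle and Hölder inequalities,
$$\|A\|\le\prod_k\big(\|U^{(k)}\|_F/\sqrt M\big)\le(Q/M)^{K/2}. \tag{2}$$
The likelihood ratio is
$$\Lambda=\exp\Big\{\sigma^{-2}\sum_i\epsilon_i(A-A^*)(X_i)-Mh/(2\sigma^2)\Big\}.$$
Let $Z(\mathcal E)=\int_{\mathcal E}\Lambda\,\mathrm d\Pi$, and let $Z$ be the total mass. Then $\Pi(\mathcal E|D_n)=Z(\mathcal E)/Z$.

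A configuration is *tame* if $H\le C_0\log M$, where $C_0$ is a large constant. In particular, tame configurations have $d\le C_0\log M$.

### A.1 Reduction to tame configurations

**Lemma 1.** *Let $A^*\in\mathcal A_K$. With probability at least $1-3e^{-M}$, all configurations satisfy*
$$e^{-CdM-Mh/\sigma^2}\le\Lambda\le e^{CdM-Mh/(4\sigma^2)}, \tag{3}$$
*the non-tame configurations have posterior mass at most $M^{-M}$, and*
$$\int\|A\|^2\,\mathrm d\Pi(A|D_n)\le C(\log M)^K. \tag{4}$$
*The bound (4) also holds in expectation.*

*Proof.* Lemma 5 in Appendix E gives (3).

For a sufficiently small constant $c_0>0$,
$$\int e^{c_0Q}\mathrm d\Pi\le\sum_{d\ge1}\xi^{(d-1)KM}e^{c_0dM}(1-2c_0\sigma_{\rm p}^2)^{-dKM/2}\le e^{CM}.$$
Since $\mathrm E\Lambda=1$, the integral $J=\int\Lambda e^{c_0Q}\mathrm d\Pi$ satisfies $\Pr(\log J>CM+x)\le e^{-x}$.

The configurations within $M^{-2}$, entrywise, of a bounded factorization of $A^*$ have $h\le C$ and prior mass at least $M^{-CM}$. Jensen's inequality on this set gives $\log Z\ge-CM\log M+G$. Here $G$ is, given the design, a centered Gaussian variable of variance at most $CM$.

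Consequently $\log(J/Z)$ and $\log(1/Z)$ are at most $CM\log M$ with probability at least $1-2e^{-M}$. Also, the nonnegative variable $\log(J/Z)$ has $K$-th moment at most $C(M\log M)^K$. Now
$$\Pi(Q>x\,|D_n)\le(J/Z)e^{-c_0x}.$$
Together with (2), this proves both versions of (4). It also shows that $Q\le CM\log M$, and hence $d\le C\log M$, outside posterior mass $M^{-2M}$. For such $d$, (3) gives $\Lambda/Z\le M^{-2M}$ whenever $h$ exceeds a large multiple of $\log M$. ∎

### A.2 Trimming

Both lower bounds use tensors of the following form. Let $S\subset[M]$ have size $pM$. The *level* of a position is the number of its indices that lie in $S$. For $\delta,\tau\in[0,1]$, let
$$A^*=\delta\ \text{ at level }0,\qquad A^*=\tau\ \text{ at level }1,\qquad A^*=0\ \text{ elsewhere}. \tag{5}$$
This tensor belongs to $\mathcal A_K$: its $k$-th component has factor $\tau1_S+(\delta/K)1_{S^c}$ in mode $k$ and $1_{S^c}$ in the other modes. Set $\theta=\sqrt p\,\tau$ and $\lambda=N\theta^2$. In the rest of this appendix we assume
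$$p\le M^{-c},\qquad\lambda\ge M^c,\qquad N\delta^2\le L\quad\text{for some }L\in[1,\log^2M]. \tag{6}$$

**Lemma 2.** *To each tame configuration one can assign sets $T_k\subset S^c$ and $S_k\subset S$, each omitting at most a fraction $C/\log^2M$, such that the following holds with probability $1-o(1)$. For all tame configurations,*
$$\|(A-A^*)1_T\|^2\le(2h+1)/N$$
*whenever $T$ is $T_1\times\dots\times T_K$, or this box with one $T_l$ replaced by $S_l$.*

*Proof.* Fix a mode $k$ and $I\in\{S,S^c\}$. Put $z_j=(1,u_j^{(k)})$, so that $|z_j|^2\le M^2$. For $I'\subset I$ let
$$G(I')=M^{-4K}\mathrm{Id}+|I|^{-1}\sum_{j\in I'}z_jz_j^\top .$$
Starting from $I'=I$, repeatedly delete the smallest $j\in I'$ with $z_j^\top G(I')^{-1}z_j>\log^4M$. Each deletion lowers $\log\det G$ by at least $\log^4M/|I|$. The total decrease is at most $C(d+1)\log M\le C\log^2M$. So the deleted fraction is at most $C/\log^2M$. The remaining sets are $S_k$ and $T_k$.

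Let $\Omega$ be the untrimmed box containing $T$, so that $P(\Omega)\ge p/2$. Let $P_n$ be the empirical measure of the positions. With probability $1-o(1)$, for all $K+1$ such boxes and all $f_k:[M]\to[-1,1]$,
$$|(P_n-P)(1_\Omega\,f_1\otimes\dots\otimes f_K)|\le CP(\Omega)(Np)^{-1/2}. \tag{7}$$
Indeed, by multilinearity it suffices to consider the $2^{KM}$ choices of signs. Bernstein's inequality and a union bound handle these.

Since $A^*$ is constant on $\Omega$, there $B=A-A^*$ equals $\Phi(z_{j_1},\dots,z_{j_K})$ for a multilinear form $\Phi$ with $\|\Phi\|_F^2\le d+1$. Let $G_k$ be the final matrices for the sides of $T$, and put $F^2=\langle\Phi,(G_1\otimes\dots\otimes G_K)\Phi\rangle$. Expanding the terms that contain $M^{-4K}\mathrm{Id}$ gives
$$F^2\le\|B1_T\|^2/P(\Omega)+1/N .$$
The retained vectors $G_k^{-1/2}z_j$ have squared norm at most $\log^4M$. In these coordinates $\Phi$ has Frobenius norm $F$. Expand $B^21_T$ in these coordinates and apply (7) to each term:
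$$|(P_n-P)(B^21_T)|\le CP(\Omega)(Np)^{-1/2}\big((d+1)\log^4M\big)^KF^2 .$$
As $Np\ge\lambda\ge M^c$, the right side is $o(1)(\|B1_T\|^2+1/N)$. Finally, $P_nB^2=h/N$. ∎

We also allow sets $O_k\subset S^c$ that depend on the design. They must satisfy $|O_k|=qM+O(M/\log^2M)$ for a fixed $q\in(0,1)$, or else $O_k=S^c$ and $q=1$. Put $T_k'=T_k\cap O_k$. Let $\Sigma_k$ and $\Sigma_k'$ be the empirical covariance matrices of the vectors $u_j^{(k)}$ over $T_k$ and $T_k'$. Define
$$V=\prod_k\det\Sigma_k,\qquad V'=\prod_k\det\Sigma_k',\qquad V_q=V^{1-q}(V')^q .$$
The covariance over any subset of $T_k$ of size at least $cM$ is $\preceq C\Sigma_k$. In particular $V'\le C^dV$.

We use Lemma 2 in the following form. Let $e_k$ be $\sqrt p$ times the mean of $u_j^{(k)}$ over $S_k$. Choose any $I_k\in\{T_k,T'_k\}$ in each mode, and let $x_k$ be the mean over $I_k$. With $\nu=CH/N$,
$$\frac1{|I_k|}\sum_{j\in I_k}\big(u_j^{(k)}\cdot w-\gamma\big)^2\le\nu \tag{8}$$
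for the pairs
$$(w,\gamma)=\big(\mathop{\circ}_{m\ne k}x_m,\ \delta\big)\quad\text{and}\quad(w,\gamma)=\big(e_l\circ\mathop{\circ}_{m\ne k,l}x_m,\ \theta\big),\quad l\ne k .$$
To see this, restrict the boxes of Lemma 2 to the chosen sets and apply Jensen's inequality in all modes except $k$. The left side of (8) is $(x_k\cdot w-\gamma)^2$ plus the covariance over $I_k$ evaluated at $w$, so both terms are at most $\nu$. Note that $\nu/\theta^2=CH/\lambda=o(1)$, uniformly over tame configurations.

### A.3 Posterior mass and covariance determinants

From now on we work on the events of Lemmas 1 and 2.

**Lemma 3.** *For every $\kappa>0$ there is $C$ with the following property. Let $\mathcal E$ be a set of tame configurations with $d$ components, and let $v\ge M^{-\kappa d}$. If $V_q\le H^{\kappa d}v$ on $\mathcal E$, then*
$$Z(\mathcal E)\le\big((Cd)^{Cd}v\big)^{M/2}.$$

*Proof.* Let $M'=M-M/\log M$. We first show that
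$$\int_{\rm tame}V_q^{-M'/2}e^{c_0Q}\,\mathrm d\Pi(\cdot\,|d)\le(Cd)^{CdM}. \tag{9}$$
The factor $e^{c_0Q}$ changes the Gaussian variance by a constant factor and the total mass by at most $e^{CdM}$. Sum over the at most $2^{KM}$ possible values of $(T_k)_k$. For fixed sets, the covariances over $T_k'$ and over $T_k\setminus O_k$ are independent. The latter is $\preceq C\Sigma_k$, and it is not needed when $q=1$. Moreover,
$$qM'\le|T'_k|-d-1,\qquad(1-q)M'\le|T_k\setminus O_k|-d-1\quad(q<1).$$
So Lemma 6 in Appendix E applies to each covariance and proves (9).

By (3), $\Lambda\le e^{CdM-cMH}e^{c_0Q}$. On $\mathcal E$ we may multiply this bound by $(H^{\kappa d}v/V_q)^{M'/2}\ge1$. The claim now follows from (9) and
$$\sup_{H\ge2}H^{\kappa dM/2}e^{-cMH}\le(Cd)^{CdM},\qquad v^{M'/2}\le e^{\kappa dM/2}v^{M/2}.\qquad∎$$

**Lemma 4.** *Every tame configuration satisfies $V_q\le H^{Cd}(L/N)^d\lambda^{-K}$. For each fixed $d_0$,*
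$$Z(\text{tame},\ d\ge d_0)\le e^{CM}\big((L/N)^{d_0}\lambda^{-K}\big)^{M/2}.$$

*Proof.* We may assume $V>0$. Take $I_k=T_k$ in (8), and let $\Gamma_k=\Sigma_k+x_kx_k^\top$. The mean of $A^2$ over $\prod_kT_k$ is $\mathrm{Tr}[\Gamma_1(\Gamma_2\circ\dots\circ\Gamma_K)]$. By Lemma 2 it is at most $2\delta^2+2\nu\le CHL/N$.

Oppenheim's inequality gives $\det(\Gamma\circ\Gamma')\ge\det\Gamma\det\Gamma'$ for positive semidefinite matrices. Combined with the arithmetic–geometric mean inequality, it yields
$$\prod_k\det\Gamma_k\le(CHL/N)^d .$$
For a vector $w$ of the second kind in (8), the Cauchy–Schwarz inequality gives
$$\frac{\det\Gamma_k}{\det\Sigma_k}=1+x_k^\top\Sigma_k^{-1}x_k\ge\frac{(x_k\cdot w)^2}{\Sigma_k[w]}\ge\frac{\theta^2}{4\nu}=\frac{c\lambda}{H}.$$
This proves the first claim, because $H\ge2$ absorbs the constants.

For the second claim, apply Lemma 3 and sum over $d_0\le d\le C_0\log M$. In this range, the ratio of successive values of $(Cd)^{Cd}(L/N)^d$ is $o(1)$. ∎

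## Appendix B. Proof of Theorem 1

The tensor $W$ has the form (5) with $S=\{1\}$, $\delta=0$ and $\tau=1$. Thus
$$\theta=M^{-1/2},\qquad N\asymp M^2,\qquad\lambda\asymp M,\qquad L=1,\qquad\nu\asymp H/M^2 .$$
A *fiber* is a set of $M$ positions obtained by fixing two indices. With probability $1-o(1)$:

- every fiber contains $qM+O(M/\log^2M)$ distinct sampled positions;
- there are at most $CM^{3-i}$ observations of level $i$, for $i=0,1,2$.

Both statements follow from Chernoff bounds. For the first we use the negative association of occupancy indicators (Dubhashi and Ranjan, 1998).

We assume these events, those of Appendix A, and that $(1,1,1)$ is not sampled. Let $O_k$ be the set of $j\ne1$ such that the position with $j$ in mode $k$ and $1$ in the other two modes is sampled.

*Step 1. A lower bound on $Z$.* We show that
$$Z\ge e^{-CM}\big(M^{-8}y^{1-6q}\big)^{M/2}\qquad\text{for every }y\in[1,\sqrt M]. \tag{10}$$
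Take $d=2$, and in each mode write $u_j=2^{-1/3}(\beta_j+\alpha_j,\ \beta_j-\alpha_j)$. Suppressing the mode superscripts,
$$A=\beta\otimes\beta\otimes\beta+\beta\otimes\alpha\otimes\alpha+\alpha\otimes\beta\otimes\alpha+\alpha\otimes\alpha\otimes\beta .$$
Let $a=(My)^{1/3}$ and $b=a^{-1/2}$. In each mode require $|\beta_1-a|\le M^{-3}$ and $|\alpha_1|\le M^{-3}$. For $j\ne1$ require
$$|\alpha_j-b|\le\frac b{\sqrt M},\qquad|\beta_j|\le\begin{cases}a/M,&j\notin O_k,\\ a/(My),&j\in O_k.\end{cases}$$
We have $ab^2=1$ and $a^3=My\le M^{3/2}$. It follows that $|A-W|$ is $O(M^{-1})$ at level 0, $O(M^{-1/2})$ at level 1, and $O(1)$ at the sampled positions of level 2. Hence $h\le C$, and $\Lambda\ge e^{-CM}$ by (3).

Since $a^2\le M$, the prior density on this box, including $\pi(2)$, is at least $e^{-CM}$. The volume of the box is at least
$$e^{-CM}(abM^{-3/2})^{3M}y^{-3qM}=e^{-CM}\big(M^{-8}y^{1-6q}\big)^{M/2}.$$
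This proves (10).

*Step 2. The posterior selects two components.* For a tame configuration, let $x_k$ be the mean over $T'_k$. Here $e_k=u_1^{(k)}/\sqrt M$. Write $\langle u,v,w\rangle=\sum_ru_rv_rw_r$. For $\{k,l,m\}=\{1,2,3\}$ put
$$\theta_0=\langle x_1,x_2,x_3\rangle,\quad\theta_k=\langle e_k,x_l,x_m\rangle,\quad\mu_k=\langle x_k,e_l,e_m\rangle,\quad t=\langle e_1,e_2,e_3\rangle .$$
From now on $y=t/\theta=A(1,1,1)/M$. By (2), $|t|\le\|A\|\le H^{3/2}$.

On the $k$-th fiber through $(1,1,1)$, the entries of $A$ are $Mu_j^{(k)}\cdot(e_l\circ e_m)$ and those of $W$ vanish. The sum of their squares over $j\in T_k'$ is at most $Mh$. Combining this with (8), and enlarging the constant in $\nu$, we get
$$\theta_0^2\le\nu,\qquad(\theta_k-\theta)^2\le\nu,\qquad\mu_k^2+\Sigma_k'[e_l\circ e_m]\le\nu. \tag{11}$$
The eight numbers $\theta_0,\theta_k,\mu_k,t$ form a $2\times2\times2$ tensor $\mathcal G$. The determinants of its slices are
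$$g_k(x)=\theta_0\mu_k-\theta_l\theta_m,\qquad g_k(e)=\theta_kt-\mu_l\mu_m .$$
By (11),
$$g_k(x)=-(1+o(1))\theta^2,\qquad\text{and}\qquad g_k(e)=(1+o(1))\theta^2y\ \text{ if }y\ge1. \tag{12}$$
If $d=1$ then $g_k(x)=0$, so no tame configuration has $d=1$. Lemma 4 gives $Z(\text{tame},d\ge3)\le e^{CM}M^{-9M/2}$, while (10) gives $Z\ge e^{-CM}M^{-4M}$. Hence, outside posterior mass $(C/M)^{M/2}$, the configuration is tame and $d=2$.

*Step 3. The hyperdeterminant bounds the volume.* Consider a tame configuration with $d=2$. Put $\Delta_k=\det(x_k,e_k)$ and $\Delta=(\Delta_1\Delta_2\Delta_3)^2$. For $z\in\{x,e\}$, factoring the slice as a product of three $2\times2$ matrices gives
$$g_k(z)=z_{k,1}z_{k,2}\Delta_l\Delta_m .$$
In particular $\Delta>0$ by (12).

In the same way, the combination of the two mode-1 slices with coefficients $s,s'$ has determinant $\Delta_2\Delta_3\prod_{r=1}^2(sx_{1,r}+s'e_{1,r})$. The discriminant of this quadratic form is $\Delta$. Computing the discriminant from the entries gives Cayley's formula
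$$\Delta=(\theta_0t+\theta_1\mu_1-\theta_2\mu_2-\theta_3\mu_3)^2-4g_1(x)g_1(e).$$
We have $\theta_0^2t^2\le\nu H^{3/2}|t|=o(\theta^3)|t|$. Therefore (11) yields
$$\Delta=(4+o(1))\theta^3t+O(\nu\theta^2)\le CHM^{-2}\max\{y,1/M\}. \tag{13}$$

A positive semidefinite $2\times2$ matrix satisfies $\det\Sigma\cdot\det(w,w')^2\le\Sigma[w]\Sigma[w']$. For the three cyclic orderings $(k,l,m)$, take $w=x_l\circ z_m$ and $w'=e_l\circ z_m$. Then $\det(w,w')=z_{m,1}z_{m,2}\Delta_l$. The product of the squares of these three determinants is $\prod_kg_k(z)^2/\Delta$.

By (8) and (11), both quadratic forms are at most $\nu$ if $z=x$ and $\Sigma=\Sigma_k$. The same holds if $z=e$ and $\Sigma=\Sigma'_k$. Thus
$$V\prod_kg_k(x)^2\le\nu^6\Delta,\qquad V'\prod_kg_k(e)^2\le\nu^6\Delta .$$
With (12) and (13), this gives
$$V\le CH^7M^{-8}\max\{y,1/M\},\qquad\text{and}\qquad V'\le CH^7M^{-8}y^{-5}\ \text{ if }y\ge1 .$$
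For $y\le1$ we use $V'\le CV$. Altogether,
$$V_q\le CH^7M^{-8}\varphi(y),\qquad\varphi(y)=\begin{cases}\max\{y,1/M\},&y\le1,\\ y^{1-6q},&y\ge1.\end{cases} \tag{14}$$

*Step 4. The size of the missing entry.* Let $y_*=\sqrt M$ if $q<1/6$, and $y_*=1$ otherwise. Combine (14), Lemma 3, and (10) at $y_*$. For every $\zeta\ge1/M$ we obtain
$$\Pi\big(\text{tame},\ d=2,\ \varphi(y)\le\zeta H^3\varphi(y_*)\,\big|D_n\big)\le(C\zeta)^{M/2}, \tag{15}$$
where $C$ does not depend on $\zeta$.

If $\|A\|_\infty\le R$, then $\varphi(y)\le R/M$. Since $\varphi(y_*)\ge1$, taking $\zeta=R/M$ completes the proof of assertion 1.

Now let $q\ne1/6$ and let $\zeta$ be a small constant. Since $y\le\sqrt MH^{3/2}$, we always have $\varphi(y)\le H^{3/2}\varphi(y_*)$. So (15) covers the configurations with $H>1/\zeta$. It also covers those with $y\le cy_*$ for small $c$. If $q>1/6$, it covers those with $y\ge C$ for large $C$. If $q<1/6$, the bound on $H$ already gives $y\le C\sqrt M$. Therefore, with posterior probability at least $1-e^{-M}$,
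$$d=2,\qquad H\le C,\qquad cy_*\le y\le Cy_* . \tag{16}$$
On this set, $\|A-W\|^2\ge A(1,1,1)^2/M^3\ge cy_*^2/M$.

*Step 5. The matching upper bound.* We show that $\|A\|^2\le Cy_*^2/M$ on the set (16). For $q<1/6$ this is (2). Let $q>1/6$, so that $\|\mathcal G\|_F\le C\theta$.

Let $v^{(k)}_j\in\mathbb R^2$ be the coordinates of $u^{(k)}_j$ in the basis $(x_k,e_k)$. Then
$$A(j_1,j_2,j_3)=\mathcal G\big(v^{(1)}_{j_1},v^{(2)}_{j_2},v^{(3)}_{j_3}\big),\qquad v_1^{(k)}=(0,\sqrt M).$$
The inner products of $u_j^{(k)}-x_k$ with $x_l\circ x_m$ and with $e_l\circ x_m$ are obtained from $v_j^{(k)}-(1,0)$ by the matrix
$$\begin{pmatrix}\theta_0&\theta_k\\ \theta_l&\mu_m\end{pmatrix}=\theta\begin{pmatrix}0&1\\1&0\end{pmatrix}+o(\theta).$$
So (8) gives $\sum_{j\in T_k}|v_j^{(k)}-(1,0)|^2\le CM\nu/\theta^2\le C$. Call $j$ *regular* in mode $k$ if $|v_j^{(k)}-(1,0)|\le1/\log M$. All but $o(M)$ indices are regular.

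Take any $j\ne1$ and write $v=v_j^{(1)}=(v_x,v_e)$. For regular $j',j''$,
$$A(j,j',j'')=\theta\,(v_e+o(1)|v|),\qquad A(j,1,j'')=v_x+o(1)|v| .$$
At least $cM^2$ positions of the first kind and $cM$ of the second are sampled. The values of $W$ there are $0$ and $1$, respectively. If $|v|\ge4$, one of the two kinds therefore contributes at least $cM|v|^2$ to $Mh$.

Summing over $j$ gives $\sum_j|v^{(1)}_j|^2\le17M+Ch\le CM$. The same holds in the other modes. By the Cauchy–Schwarz inequality, $\|A\|\le C\|\mathcal G\|_F\le CM^{-1/2}$.

Since $\|W\|^2\le3/M$, assertions 2 and 3 hold for every $A$ in the set (16). By (4) and the Cauchy–Schwarz inequality, the complement contributes to $\hat A$ a tensor of norm at most $Ce^{-M/2}(\log M)^{3/2}$. Its entries are also exponentially small. As $A(1,1,1)$ is positive on the set (16), the assertions hold for $\hat A$. ∎

## Appendix C. Proof of Theorem 2

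The upper bound $\mathcal R_n\le C(\log M)^K$ follows from (4) and Jensen's inequality. We prove the lower bounds.

*Step 1. The true tensor.* Let $|S|=\lceil MN^{-2/3}\rceil$ and $p=|S|/M$. With a small constant $c_1>0$, set
$$(L,\ell)=\begin{cases}\big(1,\ \min\{1,M^2N^{-4/3}\}\big),&K=3,\\ \big(\log^2M,\ c_1\log M\big),&K\ge4.\end{cases}$$
Define
$$b=(L/N)^{1/(2K)},\qquad a=\sqrt{\ell/p},\qquad\delta=b^K,\qquad\tau=ab^{K-1},$$
and let $A^*$ be given by (5). Then $\theta=\sqrt\ell\,b^{K-1}$ and
$$\lambda=\min\{N^{1/3},M^2/N\}\quad(K=3),\qquad\lambda=\ell L^{1-1/K}N^{1/K}\quad(K\ge4).$$
In both cases $M^c\le\lambda\le N^{1/3}$, and so $\tau^2=\lambda/(Np)\le1$. If $N\le M^{3/2}$, then $p\le2N^{-2/3}$. Otherwise $K=3$, $p=1/M$ and $\lambda=M^2/N$. It follows that (6) holds, that $a\to\infty$, and that
$$Np^2\lambda\le4. \tag{17}$$
We use Appendix A with $O_k=S^c$. Our goal is to show that $\|\hat A-A^*\|^2\ge c\ell^K$ with probability at least $1/2$.

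*Step 2. A lower bound on $Z$.* The rank-one tensor $(a1_S+b1_{S^c})^{\otimes K}$ agrees with $A^*$ at levels 0 and 1. We make it nearly vanish at the other sampled positions by switching off a few factor entries.

For each observation of level at least 2, *mark* one of its (mode, index) pairs. Choose the first pair with index outside $S$ if there is one, and the first pair otherwise. Let $F$ be the sum of $A^*(X_i)^2$ over the observations that contain a marked pair.

For a fixed pair $(k,j)$, we have
$$n\,\mathrm E\big[A^*(X)^21\{X\text{ contains }(k,j)\}\big]\le\begin{cases}C\lambda,&j\notin S,\\ \lambda/p,&j\in S.\end{cases}$$
The expected numbers of observations that make marks of these two kinds are at most $Cnp^2$ and $np^K\le np^3$. An observation that makes a mark has $A^*(X_i)=0$. So independence and (17) give
$$\mathrm EF\le Cnp^2\lambda\le CM .$$
The expected number of marks is at most $Cnp^2\le CM/\lambda$. Also $\mathrm E\sum_iA^*(X_i)^2\le CM\lambda$. By Markov's inequality, these three quantities obey the same bounds, with larger constants, with probability at least $3/4$. We work on this event and those of Appendix A.

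Consider the configurations with $d=1$ in which marked entries are at most $M^{-2K}$ in absolute value, and every other entry is within relative error $\lambda^{-1/2}$ of $a$ (on $S$) or $b$ (on $S^c$). At an observation without marked pairs, $|A-A^*|\le C\lambda^{-1/2}A^*$. At any other observation, $|A|\le M^{-K-1}$. Therefore
$$Mh\le C\lambda^{-1}\sum_iA^*(X_i)^2+2F+1\le CM .$$
On this box $\sum_k\|U^{(k)}\|_F^2\le4K(1+\ell)M$. Its volume is at least $e^{-CM}(b\lambda^{-1/2})^{KM}$, because there are only $O(M/\lambda)$ marks. By (3),
$$Z\ge e^{-CM-C_1\ell M}\big((L/N)\lambda^{-K}\big)^{M/2},\qquad C_1=2K/\sigma_{\rm p}^2. \tag{18}$$

*Step 3. The posterior selects one component.* Lemma 4 and (18) give
$$\Pi(\text{tame},\ d\ge2\,|D_n)\le e^{CM+C_1\ell M}(L/N)^{M/2}.$$
This is at most $M^{-cM}$ if $c_1\le\eta/(4C_1)$.

If $K\ge4$, tameness gives $H\le C\ell$. If $K=3$, consider the tame configurations with $d=1$ and $H>1/\zeta$, for a small constant $\zeta$. By Lemma 4 they satisfy $V_q\le\zeta H^{C+1}N^{-1}\lambda^{-3}$. By Lemma 3 and (18), their posterior mass is at most $(C\zeta)^{M/2}$.

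In both cases, with posterior probability at least $1-e^{-M}$, the configuration is tame and
$$d=1,\qquad H\le C\max\{1,\ell\}. \tag{19}$$

*Step 4. The block $S^K$ is large.* Assume (19), so that $x_k$ and $e_k$ are scalars. Let $\theta_0=\prod_kx_k$ and $\theta_k=e_k\prod_{l\ne k}x_l$. Then
$$\theta_0^{K-1}\prod_ke_k=\prod_k\theta_k .$$
By (8), $\theta_k=(1+o(1))\theta$ and $(\theta_0-\delta)^2\le CH/N$.

For $K\ge4$ we have $H=o(L)$, so $\theta_0=(1+o(1))\delta$. For $K=3$ we have $|\theta_0|\le C\delta$, and the exponent $K-1$ is even. In either case,
$$\prod_ke_k\ge c\,\theta^K/\delta^{K-1}=c\,\ell^{K/2}.$$

Let $\bar e_k$ be $\sqrt p$ times the mean of $u_j^{(k)}$ over all of $S$. If $\ell<1$, then $|S|=1$ and $\bar e_k=e_k$. Otherwise $H\le C\ell$, and the Cauchy–Schwarz inequality gives $|e_k|\le C\sqrt\ell$ and $|\bar e_k-e_k|\le C\sqrt\ell/\log M$. In both cases $\prod_k\bar e_k\ge c\ell^{K/2}$.

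The product $\prod_k\bar e_k$ is the $L_2(P)$ inner product of $A$ with the unit-norm tensor $\psi=p^{-K/2}1_{S^K}$. Hence $\|A\|_\infty\ge ca^K\to\infty$, which proves the claim on acceptance.

By (4), the configurations outside (19) contribute an exponentially small amount to $\langle\hat A,\psi\rangle$. Since $\langle A^*,\psi\rangle=0$,
$$\|\hat A-A^*\|^2\ge\langle\hat A,\psi\rangle^2\ge c\ell^K .$$
For $K=3$ we have $\ell^3=\min\{1,M^{10}/n^4\}$. For $K\ge4$ we have $\ell^K\asymp(\log M)^K$. ∎

## Appendix D. Clipping (proof of Proposition 3)

Round the factor entries of the tame configurations to a grid of mesh $M^{-2K}$. This gives a $1/M$-net of their tensors in the infinity norm, with at most $\exp(CM\log^2M)$ elements.

Each function $f=[A]_R-A^*$ is bounded by $2R$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-M}$,
$$\|f\|^2\le2\|f\|_n^2+CM\log^2M/n$$
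on the whole net. Clipping is 1-Lipschitz and fixes $A^*$, and $M^{-2}\le CM/n$. So every tame configuration satisfies
$$\|[A]_R-A^*\|^2\le Ch/N+CM\log^2M/n\le CM\log^2M/n .$$
By Lemma 1, the non-tame configurations and the exceptional data contribute at most $CR^2e^{-M}$. ∎

## Appendix E. Auxiliary lemmas

The next two facts are standard. We include proofs because an extra logarithm in either would be too costly.

**Lemma 5.** *For any design, with probability at least $1-e^{-M}$, all configurations satisfy*
$$\Big|\sum_i\epsilon_i(A-A^*)(X_i)\Big|\le C\sqrt{dM}\,\sqrt{Mh}.$$

*Proof.* Fix $d$ and put $D=dKM$. The vector $((A-A^*)(X_i))_i$ is a polynomial of degree at most $K$ in $D$ variables. Consider its nonzero values, normalized to unit length, and suppose that $\mathcal N$ of them are $r$-separated, where $r\le2$.

A random hyperplane through the origin separates a given pair with probability at least $r/\pi$. So some $m=D+\lceil(2\pi/r)\log\mathcal N\rceil$ hyperplanes give these vectors distinct strict sign patterns.

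By Warren (1968), $m\ge D$ polynomials of degree at most $K$ in $D$ variables have at most $(4eKm/D)^D$ strict sign patterns. It follows that $\log\mathcal N\le CD\log(4/r)$.

Dudley's entropy integral bounds the expected supremum of the normalized Gaussian process by $C\sqrt D$. By Gaussian concentration, the supremum itself is at most $C\sqrt D$ with probability at least $1-e^{-2dM}$. A union bound over $d$ finishes the proof. ∎

**Lemma 6.** *Let $\Sigma$ be the empirical covariance of $m$ independent $N(0,(s^2/d)\mathrm{Id}_d)$ vectors, where $s>0$ is fixed, $cM\le m\le M$ and $d\le C_0\log M$. For $0\le r\le m-d-1$,*
$$\mathrm E(\det\Sigma)^{-r/2}\le(Cd)^{dM}.$$

*Proof.* By Bartlett's decomposition, $\det\Sigma$ has the law of $(s^2/(dm))^d\prod_{i=1}^d\chi^2_{m-i}$ with independent factors. For $g=m-i$ we have $g-r\ge1$ and $g\asymp M$. Stirling's formula then gives
$$\mathrm E(\chi_g^2)^{-r/2}=2^{-r/2}\frac{\Gamma((g-r)/2)}{\Gamma(g/2)}\le C^MM^{-r/2}.$$
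Multiplying these bounds proves the claim. ∎
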